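# Mean Aggregation Sees Degrees: Sharp Depth Bounds for Recovering Edge Statistics from Mean-DIDMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent work introduced the mean-DIDM mover distance, which vanishes exactly when mean-aggregation message passing neural networks (MPNNs) of a given depth cannot tell two attributed graphons apart. The construction normalizes every neighborhood and is meant to discard degrees. However, an undirected edge is seen from both of its ends, and we ask how much degree information survives for this reason. For connected graphon-signals with degrees at least $\alpha$, we prove (1) that the mean-DIDM of depth $C/\alpha+n$ determines the relative average degree of every attribute class, and the law of the attributes on a random edge, up to relative error $n^{-(1-o(1))n}$, with no spectral gap or mixing assumption; (2) that finite simple graphs with two attribute values match this rate, so that the depth needed for accuracy $\varepsilon$ is
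$$\Theta(1/\alpha)+(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)};$$
and (3) that mean-aggregation MPNNs of this depth approximate edge statistics such as homophily. The network must depend on how well connected its inputs are, but its depth need not.

## Table of Contents

1. Introduction and motivation.
2. Related work: transport metrics; limits of mean aggregation; reciprocity; spectral methods.
3. Preliminaries: graphon-signals; mean-IDMs; mean-MPNNs.
4. Degree profiles and mean-DIDMs: main statements; a balance identity; nearly complete pairs; the upper bound; sharpness on finite graphs; approximation by networks; discussion and limitations.

## 1 Introduction and motivation

A mean aggregator reports the proportions in a neighborhood and forgets its size. Lemma and Detective [1] build their geometry around this invariance. The depth-$L$ state of a node records its attribute and, recursively, the normalized law of the states of its neighbors. The law of this state at a uniformly random node is the mean-DIDM, and $\delta_L^{\mathrm{mean}}$ is a transport distance between such laws. No degree is stored at any level.

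The graphons in [1] are symmetric, however, and symmetry ties proportions to degrees. Suppose that half of the neighbors of each red node are blue and a quarter of the neighbors of each blue node are red. Counting red–blue edges from both ends shows that the blue nodes have twice the total degree of the red ones.

This count does not close up when the proportions vary within a color. It requires their degree-weighted average, while the mean-DIDM supplies the unweighted one. Correcting the weights requires the degrees of the depth-1 classes, which require those of the depth-2 classes, and so on. We therefore ask: *how much does a mean-DIDM of finite depth know about degrees?*

The obvious approach is to run the random walk, whose stationary law is proportional to degree. This takes depth comparable to the mixing time, which the degree floor of [1] does not control. Two cliques of size $N/2$ joined by one edge have normalized degrees close to $1/2$ and mixing time of order $N^2$. One might thus expect that no fixed depth works for all connected inputs.

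Our first result shows that a fixed depth does work, and that the error decays faster than exponentially. Assume that $W$ is connected, that both graphons have degrees at least $\alpha$, and that $\delta_L^{\mathrm{mean}}((W,f),(V,g))=0$ for some $L\ge k+n+C/\alpha$. Then the relative average degrees of all depth-$k$ classes agree up to a factor
$$1\pm\Big(\frac{C\log^2n}{n}\Big)^n .$$
Here $C$ is an absolute constant. The bound holds for classes of arbitrarily small measure and across arbitrarily narrow bottlenecks.

Our second result gives two connected simple graphs that agree to depth about $1/(12\alpha)+n$ and whose degree statistics differ by $(c/n)^n$. Hence the delay of order $1/\alpha$ is necessary, the leading term $n\log n$ in the exponent is exact, and no finite depth gives exact recovery.

Finally, we convert recovery into approximation by networks. Edge homophily and other edge averages, whose definitions weight each node by its degree, can be computed by mean-aggregation MPNNs at a depth depending only on $\alpha$ and the accuracy.

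## 2 Related work

Hierarchies of measures describe what message passing can distinguish. Iterated degree measures were introduced by Grebík and Rocha [2], and were metrized and linked to MPNNs by Böker et al. [3] and Rauchwerger et al. [4]. These hierarchies keep the mass of each neighborhood, so degrees appear at depth one. Normalized hierarchies underlie the Weisfeiler–Lehman distance of Chen et al. [5] and the distance of [1]. Those papers characterize indistinguishability by networks. We determine how much of the discarded mass is constrained by it.

The limits of mean aggregation are well documented. Xu et al. [6] observe that it captures distributions rather than multisets, and Rosenbluth et al. [7] prove that it cannot approximate neighbor counts. Schönherr and Lutz [8] characterize it on directed graphs by ratio modal logic. Sälzer et al. [9] restore counting abilities under extra assumptions, such as a uniquely marked node. Our results are compatible with these: they concern relative degrees, need no marks, and fail for directed kernels.

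Counting cross-group ties from both ends is the basis of the Salganik–Heckathorn estimator in respondent-driven sampling [10]. There, degrees are reported and nodes are sampled from the stationary walk. For hierarchies of beliefs, Samet [11] recovers a common prior as a limit of iterated expectations. The principle that symmetry determines weights is thus classical. Our contribution is the sharp rate at finite depth, uniformly over connected inputs.

The closest finite-depth estimates we know are spectral. Liu et al. [12, Section 8] use Chebyshev polynomials to compare the stationary masses of nodes whose early return probabilities agree, under a bound on the nontrivial spectrum. Krylov methods converge superlinearly for compact perturbations of the identity [13], with constants that depend on conditioning. Our bound has no spectral parameter. Its proof borrows three standard ideas: a density increment, Doeblin's contraction argument, and the layer counting behind diameter bounds for graphs of large minimum degree [14].

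## 3 Preliminaries

Let $\lambda$ be Lebesgue measure on $[0,1]$ and let $B_r^d$ be the closed Euclidean ball of radius $r>0$. The space $\mathrm{WL}^d_{r,\alpha}$ consists of pairs $(W,f)$, where $W:[0,1]^2\to[0,1]$ is symmetric and measurable, $f:[0,1]\to B_r^d$ is measurable, and $\deg_W(x):=\int W(x,y)\,dy\ge\alpha$ almost everywhere. Finite attributed graphs are identified with their step graphon-signals. Relations between sets or functions are understood up to null sets, and logarithms are natural. We write
$$\operatorname{vol}(A)=\int_A\deg_W\,d\lambda,\qquad e(A,B)=\int_{A\times B}W,\qquad P(x,B)=\frac{\int_BW(x,y)\,dy}{\deg_W(x)} .$$
Thus $e(A,B)=\int_AP(\cdot,B)\,d\operatorname{vol}$. Put $\pi_W=\operatorname{vol}/\operatorname{vol}([0,1])$. The graphon $W$ is *connected* if $e(A,A^c)>0$ whenever $0<\lambda(A)<1$.

We recall the hierarchy of [1], dropping the superscript "mean". Set $H_0=B_r^d$ and $H_{t+1}=H_t\times\mathcal P(H_t)$. The *mean iterated degree measures* (mean-IDMs) $\gamma_t:[0,1]\to H_t$ and their distributions (mean-DIDMs) are
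$$\gamma_0=f,\qquad \gamma_{t+1}(x)=\big(\gamma_t(x),(\gamma_t)_\#P(x,\cdot)\big),\qquad \Gamma_{(W,f),t}=(\gamma_t)_\#\lambda .$$
The pseudometric $\delta_L$ is a Wasserstein–1 distance between the depth-$L$ mean-DIDMs. It vanishes exactly when they coincide, and then the mean-DIDMs of all smaller depths coincide too.

A depth-$L$ *mean-MPNN* consists of Lipschitz maps $\phi^{(0)},\dots,\phi^{(L)},\psi$ between Euclidean spaces. It computes $\mathbf h^{(0)}=\phi^{(0)}\circ f$ and
$$\mathbf h^{(t+1)}(x)=\phi^{(t+1)}\Big(\mathbf h^{(t)}(x),\int\mathbf h^{(t)}(y)\,P(x,dy)\Big),$$
and outputs $\psi(\int\mathbf h^{(L)}d\lambda)$.

We use two known facts, and only in the part on networks.

- **Separation [1].** Two elements of $\mathrm{WL}^d_{r,\alpha}$ have $\delta_L=0$ if and only if every depth-$L$ mean-MPNN gives them the same output.
- **Compactness [15].** Every sequence of graphon-signals with uniformly bounded signals has a subsequence that converges after measure-preserving relabelings. The graphons converge in cut norm and the signals in $L^1$.

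## 4 Degree profiles and mean-DIDMs

Two kinds of degree information are always lost. Multiplying $W$ by a constant changes no state. Degree variation among nodes with the same state is also invisible, as a constant signal shows. What remains is the *degree profile*
$$D_{(W,f),k}(z):=\frac{\mathbb E_\lambda[\deg_W\mid\gamma_k=z]}{\mathbb E_\lambda[\deg_W]}\in[\alpha,1/\alpha],\qquad z\in H_k .$$
It is the density of $(\gamma_k)_\#\pi_W$ with respect to $\Gamma_{(W,f),k}$.

For continuous $\xi:B_r^d\times B_r^d\to[0,1]$, define the *edge statistic*
$$\Phi_\xi(W,f):=\frac{\iint\xi(f(x),f(y))W(x,y)\,dx\,dy}{\iint W}=\int_{H_1}\Big(\int\xi(z,\cdot)\,d\mu\Big)D_{(W,f),1}(z,\mu)\,d\Gamma_{(W,f),1}(z,\mu).\tag{1}$$
With two attribute values, red and blue, examples are edge homophily and the *red share*, the fraction of edge endpoints that are red.

The *recovery depth* $L^*(\alpha,\varepsilon)$ is the least $L$ with the following property: any two connected elements of $\mathrm{WL}^d_{r,\alpha}$ with $\delta_L=0$ differ by less than $\varepsilon$ in every edge statistic.

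**Theorem 4.1.** *There is an absolute constant $C$ with the following property. Let $(W,f),(V,g)\in\mathrm{WL}^d_{r,\alpha}$ with $W$ connected, and let $k\ge0$ and $n\ge2$ be integers. If $\delta_L((W,f),(V,g))=0$ for some $L\ge k+n+C/\alpha$, then*
$$\left|\frac{D_{(V,g),k}}{D_{(W,f),k}}-1\right|\le\Big(\frac{C\log^2n}{n}\Big)^n\qquad\Gamma_{(W,f),k}\text{-almost everywhere.}$$

**Theorem 4.2.** *Let $0<\alpha\le1/12$, $n\ge1$, and $L=\lfloor1/(12\alpha)\rfloor+n-1$. There are two connected simple graphs of the same order, with red and blue nodes and normalized degrees at least $\alpha$, that have $\delta_L=0$ and whose red shares differ by at least $(6000\,n)^{-n}$.*

**Corollary 4.3.** *For $0<\alpha\le1/12$ and $0<\varepsilon\le1/6000$,*
$$\frac1{12\alpha}+(1-o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\ \le\ L^*(\alpha,\varepsilon)\ \le\ \frac C\alpha+(1+o(1))\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)} .$$
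*The $o(1)$ terms depend only on $\varepsilon$ and vanish as $\varepsilon\to0$. The upper bound holds for all $\alpha\in(0,1]$.*

*Proof.* For the upper bound, combine (1) with Theorem 4.1 for $k=1$ and the least $n$ with $(C\log^2n/n)^n<\varepsilon$. For the lower bound, apply Theorem 4.2 with the largest $n$ such that $(6000n)^{-n}\ge\varepsilon$. Both choices of $n$ are $(1+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$. □

To prove Theorem 4.1, we show that the ratio of the two degree profiles is almost constant. Every graphon contains pairs of sets that look like complete bipartite graphs for many consecutive depths. On such a pair, the oscillation of the ratio contracts rapidly as the depth decreases. The resulting bound then spreads along edges with no loss, however few edges there are. This last property is what removes the spectral gap.

**A balance identity.** Fix $(W,f)$ and $(V,g)$ with $W$ connected and $\delta_L=0$. The symbols $\gamma_t,P,e,\operatorname{vol}$ refer to $(W,f)$, and $\gamma'_t$ refers to $(V,g)$. The σ-algebras $\mathcal F_t=\sigma(\gamma_t)$ increase with $t$. Since $\gamma_{t+1}$ records the neighbor law,
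$$B\in\mathcal F_t\quad\Longrightarrow\quad P(\cdot,B)\text{ is }\mathcal F_{t+1}\text{-measurable}.\tag{2}$$

For $t\le L$ put
$$\rho_t:=\frac{D_{(V,g),t}}{D_{(W,f),t}}\circ\gamma_t\in[0,\alpha^{-2}].$$
The two mean-DIDMs agree, so for bounded Borel $\varphi$,
$$\int\varphi(\gamma_t)\,\rho_t\,d\pi_W=\int\varphi(\gamma'_t)\,d\pi_V.\tag{3}$$
In particular, $(\rho_t)_{t\le L}$ is an $(\mathcal F_t)$-martingale of mean one under $\pi_W$.

**Lemma 4.4.** *If $1\le t<L$, $A\in\mathcal F_t$ and $B\in\mathcal F_{t-1}$, then*
$$\int_A\rho_t\,P(\cdot,B)\,d\operatorname{vol}=\int_B\rho_{t+1}\,P(\cdot,A)\,d\operatorname{vol}.$$

*Proof.* Write $A=\gamma_t^{-1}(A_0)$ and $B=\gamma_{t-1}^{-1}(B_0)$. Let $A',B'$ be the preimages of $A_0,B_0$ under $\gamma'_t,\gamma'_{t-1}$. We have $1_AP(\cdot,B)=\varphi(\gamma_t)$ for $\varphi(z,\mu)=1_{A_0}(z,\mu)\,\mu(B_0)$. By (3), the left side divided by $\operatorname{vol}([0,1])$ equals $\int_{A'\times B'}V\big/\iint V$. The same argument at depth $t+1$ turns the right side into $\int_{B'\times A'}V\big/\iint V$. These agree because $V$ is symmetric. □

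For a non-null set $A$, let $I_t(A)$ be the interval from the essential infimum to the essential supremum of $\rho_t$ on $A$. Let $\omega_t(A)$ be its length, and put $\omega_t=\omega_t([0,1])$. The martingale property gives
$$I_t(A)\subseteq I_{t+1}(A)\qquad(A\in\mathcal F_t,\ t<L).\tag{4}$$
Since $\rho_k$ has mean one, $|\rho_k-1|\le\omega_k$. It therefore suffices to bound $\omega_k$.

**Spreading along edges.** Define the balls around a set $B$ by $B^{[0]}=B$ and
$$B^{[j+1]}=B^{[j]}\cup\{x:P(x,B^{[j]})>0\}.$$
By (2), $B\in\mathcal F_s$ implies $B^{[j]}\in\mathcal F_{s+j}$.

**Lemma 4.5.** *If $B\in\mathcal F_s$ is non-null and $s+j\le t\le L-j$, then $I_t(B^{[j]})\subseteq I_{t+j}(B)$.*

*Proof.* It suffices to treat $j=1$ and iterate. Let $c=\max I_{t+1}(B)$ and $A=\{P(\cdot,B)>0,\ \rho_t>c\}\in\mathcal F_t$. By Lemma 4.4,
$$\int_A(\rho_t-c)P(\cdot,B)\,d\operatorname{vol}=\int_B(\rho_{t+1}-c)P(\cdot,A)\,d\operatorname{vol}\le0,$$
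so $A$ is null. The lower endpoint is treated in the same way, and (4) covers $B$ itself. □

For non-null $X,Y\in\mathcal F_t$, the largest edge density visible at depth $t$ is
$$M_t(X,Y):=\sup\Big\{\frac{e(A,B)}{\operatorname{vol}(A)\operatorname{vol}(B)}:\ A\subseteq X,\ B\subseteq Y,\ A,B\in\mathcal F_t\text{ non-null}\Big\}.$$
It is symmetric in $X,Y$ and nondecreasing in $t$. Put $M_t=M_t([0,1],[0,1])$. Since $W\le1$ and $\deg_W\ge\alpha$, we have $1\le M_t\le\alpha^{-2}$. For $X,Y\in\mathcal F_u$ we also have
$$P(x,B)\le M_u(X,Y)\operatorname{vol}(B)\qquad(x\in X,\ B\subseteq Y,\ B\in\mathcal F_{u-1}).\tag{5}$$
Indeed, by (2) the set of violating $x$ lies in $\mathcal F_u$, so it must be null.

**Lemma 4.6.** *If $X\in\mathcal F_s$ is non-null and $q$ is a positive integer with $q^2>M_{s+5q}$, then $X^{[5q]}=[0,1]$.*

*Proof.* Suppose not. By connectivity, the layers $S_0=X$ and $S_i=X^{[i]}\setminus X^{[i-1]}$, $1\le i<5q$, are all non-null. Edges from $S_i$ end only in the same or an adjacent layer.

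Split these layers into $q$ groups of five consecutive ones. Some group $T=S_{i-2}\cup\dots\cup S_{i+2}$ has $\lambda(T)\le1/q$. For $U=S_{i-1}\cup S_i\cup S_{i+1}$ we get $\operatorname{vol}(U)=e(U,T)\le q^{-2}$ and $e(S_i,U)=\operatorname{vol}(S_i)$. Hence $M_{s+5q}\ge1/\operatorname{vol}(U)\ge q^2$, a contradiction. □

**Nearly complete pairs.** Let $X,Y\in\mathcal F_s$ be non-null, not necessarily disjoint, and let $u>s$. We call $(X,Y)$ *$\theta$-complete up to depth $u$* if $M:=M_u(X,Y)$ is positive and
$$P(x,Y)\ge(1-\theta)M\operatorname{vol}(Y)\quad(x\in X),\qquad P(y,X)\ge(1-\theta)M\operatorname{vol}(X)\quad(y\in Y).$$
Such pairs exist whenever the largest density grows slowly.

**Lemma 4.7.** *Let $X,Y\in\mathcal F_s$ be non-null, $u\ge s+2$ and $0<\theta<1/4$. If $M_s(X,Y)>(1-\theta)M_u(X,Y)$, then there are $X'\subseteq X$ and $Y'\subseteq Y$ in $\mathcal F_{s+1}$ such that $(X',Y')$ is $4\theta$-complete up to depth $u$.*

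*Proof.* Let $M=M_u(X,Y)$. Choose $A\subseteq X$ and $B\subseteq Y$ in $\mathcal F_s$ with $e(A,B)>(1-\theta)M\operatorname{vol}(A)\operatorname{vol}(B)$. On $A$, the function $1-P(\cdot,B)/(M\operatorname{vol}(B))$ is $\mathcal F_{s+1}$-measurable, is nonnegative by (5), and has $\operatorname{vol}$-average below $\theta$. Let $X'\subseteq A$ be the set where it is at most $2\theta$, and define $Y'\subseteq B$ symmetrically. By Markov's inequality, $\operatorname{vol}(X')\ge\operatorname{vol}(A)/2$ and $\operatorname{vol}(Y')\ge\operatorname{vol}(B)/2$.

For $x\in X'$, apply (5) to $B\setminus Y'\in\mathcal F_{u-1}$ to obtain
$$P(x,Y')\ge(1-2\theta)M\operatorname{vol}(B)-M\operatorname{vol}(B\setminus Y')\ge(1-4\theta)M\operatorname{vol}(Y').$$
The other side is symmetric. It follows that $0<M_u(X',Y')\le M$, and the claim holds. □

**Lemma 4.8.** *Let $X,Y\in\mathcal F_s$ be $\theta$-complete up to depth $u\le L$, with $\theta<1/2$.*

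*(a) If $s<t<u$, then $\omega_t(X)\le2\theta\,\omega_{t+1}(Y)$ and $\omega_t(Y)\le2\theta\,\omega_{t+1}(X)$.*

*(b) If $s\le t\le u-2$ and $X'\subseteq X$ is a non-null set in $\mathcal F_t$, then $X\subseteq(X')^{[2]}$.*

*Proof.* Write $M=M_u(X,Y)$.

(a) Let $A\subseteq X$ be a non-null set in $\mathcal F_t$. On the $\mathcal F_{t+1}$-measurable subsets of $Y$, consider the probability measures
$$\mu_A(B)=\frac{e(A,B)}{e(A,Y)},\qquad\mu(B)=\frac{\operatorname{vol}(B)}{\operatorname{vol}(Y)}.$$
We have $e(A,B)\le M\operatorname{vol}(A)\operatorname{vol}(B)$ and $e(A,Y)\ge(1-\theta)M\operatorname{vol}(A)\operatorname{vol}(Y)$. Thus $\mu-(1-\theta)\mu_A$ is a nonnegative measure of mass $\theta$, and
$$\int\rho_{t+1}\,d\mu_A\ \in\ \frac1{1-\theta}\Big(\int\rho_{t+1}\,d\mu-\theta\,I_{t+1}(Y)\Big).$$
This interval does not depend on $A$ and has length at most $2\theta\,\omega_{t+1}(Y)$. By Lemma 4.4, the left side is the average of $\rho_t$ over $A$ with the positive weight $P(\cdot,Y)\,d\operatorname{vol}$. Since $A$ is arbitrary, $\rho_t$ takes values in this interval on $X$. The second inequality is symmetric.

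(b) Let $B=\{y\in Y:P(y,X')>0\}\in\mathcal F_{t+1}$. Then
$$(1-\theta)M\operatorname{vol}(X')\operatorname{vol}(Y)\le e(X',Y)=e(X',B)\le M\operatorname{vol}(X')\operatorname{vol}(B),$$
so $\operatorname{vol}(Y\setminus B)\le\theta\operatorname{vol}(Y)$. By (5), every $x\in X$ satisfies $P(x,B)\ge(1-2\theta)M\operatorname{vol}(Y)>0$. Since $B\subseteq(X')^{[1]}$, the claim follows. □

Part (b) lets us pass to a much more complete sub-pair and return at the cost of a bounded number of layers.

**Lemma 4.9.** *Let $X,Y\in\mathcal F_s$ be $\tfrac14$-complete up to depth $u\le L$. Let $p\ge1$, $b=2p+5$ and $s\le t\le u-b$. Then*
$$\omega_t(X)\le\min\{1,8\theta_t\}^{2p}\,\omega_{t+b}(X),\qquad\text{where }\ \theta_t:=\log\frac{M_{t+b}(X,Y)}{M_t(X,Y)} .$$
*Moreover, $M_s(X,Y)\ge\frac34M_u(X,Y)$.*

*Proof.* The last claim follows by taking $A=X$ and $B=Y$ in the definition of $M_s(X,Y)$. It shows in particular that $\theta_t$ is well defined.

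If $\theta_t\ge1/8$, the first claim follows from (4). Otherwise fix $\theta\in(\theta_t,1/8)$. Then $M_t(X,Y)>(1-\theta)M_{t+b}(X,Y)$. Lemma 4.7 gives $X'\subseteq X$ and $Y'\subseteq Y$ in $\mathcal F_{t+1}$ that are $4\theta$-complete up to depth $t+b$. Lemma 4.8(b) for $(X,Y)$ gives $X\subseteq(X')^{[2]}$.

Now apply (4), then Lemma 4.5, and then Lemma 4.8(a) for $(X',Y')$ a total of $2p$ times:
$$\omega_t(X)\le\omega_{t+3}(X)\le\omega_{t+5}(X')\le(8\theta)^{2p}\,\omega_{t+b}(X')\le(8\theta)^{2p}\,\omega_{t+b}(X).$$
Let $\theta$ decrease to $\theta_t$. □

**The upper bound.** We divide the depths into epochs on which $M_t$ is nearly constant. Each epoch uses $O(\sqrt{M_t})$ layers to spread a local bound over the graph. These costs form a geometric series with sum $O(1/\alpha)$.

**Proposition 4.10.** *Let $p,m\ge1$ be integers, $b=2p+5$ and $J=1+\lfloor31\log(1/\alpha)\rfloor$. If $L\ge k+661/\alpha+b(m+J)$, then*
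$$\omega_k\le\alpha^{-2}\,(3J/m)^{2pm}.$$

*Proof.* Put $\beta=15/16$. For $j\ge0$, epoch $j$ consists of the integers $t\in[k,L]$ with
$$\beta^{j+1}\alpha^{-2}<M_t\le\beta^j\alpha^{-2}.$$
The epochs partition $\{k,\dots,L\}$ into intervals. At most $J$ of them are nonempty, because $M_t\ge1$ and $2/\log(16/15)<31$.

For a nonempty epoch $\{a,\dots,u\}$ with index $j$, set
$$q_j=\lfloor\beta^{j/2}/\alpha\rfloor+1,\qquad t_0=a+1+10q_j,\qquad m_j=\max\{0,\lfloor(u-t_0)/b\rfloor\}.$$
Suppose that $m_j\ge1$. Since $M_a>\beta M_u$, Lemma 4.7 with $\theta=1/16$ gives $X,Y\in\mathcal F_{a+1}$ that are $\frac14$-complete up to depth $u$. Since $q_j^2>M_u$, Lemma 4.6 gives $X^{[5q_j]}=[0,1]$. By (4) and Lemma 4.5,
$$\omega_a\le\omega_{a+1+5q_j}\le\omega_{t_0}(X).$$
Apply Lemma 4.9 to the $m_j$ consecutive blocks of length $b$ starting at $t_0$. This gives
$$\omega_a\le\omega_u\prod_{i=0}^{m_j-1}\min\{1,8\theta_{t_0+ib}\}^{2p},\qquad\sum_{i=0}^{m_j-1}8\theta_{t_0+ib}\le8\log\tfrac43<3,\tag{6}$$
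where the sum telescopes. If $m_j=0$, then (6) holds by (4).

Next we count blocks. For each nonempty epoch,
$$bm_j\ge(u-a+1)-10q_j-b-1.$$
Since $1-\sqrt\beta\ge1/32$, we have $\sum_jq_j\le J+32/\alpha$. Also $J\le31/\alpha$. Summing over the nonempty epochs gives
$$b\sum_jm_j\ge L-k-320/\alpha-(b+11)J\ge L-k-661/\alpha-bJ\ge bm.$$

Chain the inequalities (6), using (4) between epochs. Keep the factors of $m$ blocks and bound the others by $1$. The kept numbers $8\theta_t$ have sum at most $3J$, so their product is at most $(3J/m)^m$. Finally, $\omega_L\le\alpha^{-2}$. □

*Proof of Theorem 4.1.* Let $n_0$ be a large absolute constant. Suppose first that $n\ge\max\{n_0,1/\alpha\}$ and $L\ge k+n+661/\alpha$. Take $p=\lceil\log n\rceil$ and $m=\lfloor n/b\rfloor-J$. Then
$$J\le32\log n,\qquad m\ge\frac n{3\log n},\qquad 2pm\ge n-b-bJ-\frac{5n}b\ge n-\frac{3n}{\log n}.$$
Put $x=288\log^2n/n$, so that $3J/m\le x$ and $1/n\le x\le1$. Proposition 4.10 gives
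$$\omega_k\le n^2x^{\,n-3n/\log n}\le n^2\exp(3n)\,x^n\le\Big(\frac{C_1\log^2n}{n}\Big)^n,\qquad C_1=288\exp(4).$$

Enlarge $n_0$ so that the last expression is decreasing and at most $1$ for $n\ge n_0$. For general $n\ge2$, apply the bound with
$$n'=\max\{n,n_0,\lceil1/\alpha\rceil\}\le n+(n_0+2)/\alpha.$$
The theorem follows with $C=\max\{C_1,\ n_0+663,\ n_0/\log^22\}$. □

**Sharpness on finite graphs.** We start from two paths that agree to depth of order $1/\alpha$. We then split every node in two, repeatedly, and each split hides the difference for one more layer.

A *weighted pair* consists of a finite set $Z$ with attributes and two symmetric, nonnegative, rational matrices $w,w'$ on $Z$. The matrices have zero diagonal and the same connected support. We view them as step kernels on $|Z|$ equal intervals, with transition matrices $P,P'$ and states $\gamma_t,\gamma'_t$.

Write $P'(z,y)=P(z,y)(1+v(z,y))$, with $v=0$ off the support. Then $\sum_yP(z,y)v(z,y)=0$. The *discrepancy* of the pair is $\max|v|$. The pair is *$t$-matched* if $\gamma_t=\gamma'_t$ on $Z$, which implies that the depth-$t$ mean-DIDMs agree.

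**Lemma 4.11.** *Let $0<\tau\le\zeta\le1/3$ be rational. From a $t$-matched pair of discrepancy at most $\zeta\tau$, one can construct a $(t+1)$-matched pair of discrepancy at most $3\tau$. For each of the two matrices, all edge statistics are unchanged, the largest entry grows by a factor of at most $\exp(8\zeta)$, and the minimum degree is at least $1-\zeta$ times its former value.*

*Proof.* For $\sigma=\pm1$ define the positive numbers
$$a_\sigma(z,y)=1+\frac{\sigma v(z,y)}\tau,\qquad a'_\sigma(z,y)=\frac{1+\sigma\tau}{1+v(z,y)}\,a_\sigma(z,y).$$
Each has average $1$ over $\sigma$, and each is at most $(1+\zeta)^2/(1-\zeta)\le\exp(4\zeta)$. On $Z\times\{\pm1\}$, with attributes inherited from $Z$, set
$$\tilde w\big((z,\sigma),(y,\varsigma)\big)=w(z,y)\,a_\sigma(z,y)\,a_\varsigma(y,z).$$
Define $\tilde w'$ in the same way from $w'$ and $a'$. These matrices form a weighted pair and satisfy the bound on entries. Averaging over both signs recovers $w$ and $w'$, so edge statistics are unchanged.

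Consider the stochastic matrices $R_\sigma=P+\sigma(P'-P)/\tau$. Entrywise,
$$Pa_\sigma=R_\sigma,\qquad P'a'_\sigma=(1+\sigma\tau)R_\sigma.$$
Hence the degree of $(z,\sigma)$ equals that of $z$ in the first kernel, and is $1+\sigma\tau$ times that of $z$ in the second. The new transition probabilities from $(z,\sigma)$ to $(y,\varsigma)$ are
$$\tfrac12R_\sigma(z,y)\,a_\varsigma(y,z)\qquad\text{and}\qquad\tfrac12R_\sigma(z,y)\,a'_\varsigma(y,z).\tag{7}$$
Their ratio is $(1+\varsigma\tau)/(1+v(y,z))$, which differs from $1$ by at most $2\tau/(1-\tau)\le3\tau$.

It remains to compare states. Suppose that for some $j\le t$ the depth-$j$ state of $(z,\sigma)$ equals $\gamma_j(z)$ in both new kernels, for all $z$ and $\sigma$. This holds for $j=0$. By (7), both neighbor laws at $(z,\sigma)$ equal $(\gamma_j)_\#R_\sigma(z,\cdot)$, so the new pair is $(j+1)$-matched.

If $j<t$, then $P(z,\cdot)$ and $P'(z,\cdot)$ have the same image under $\gamma_j$, and so does their affine combination $R_\sigma(z,\cdot)$. The new depth-$(j+1)$ state is then $\gamma_{j+1}(z)$, and the induction continues. At $j=t$ we obtain the claim. □

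*Proof of Theorem 4.2.* Put
$$\ell=\Big\lfloor\frac1{12\alpha}\Big\rfloor,\qquad\zeta=\frac1{12n},\qquad\tau_i=(\zeta/3)^{n-i},\qquad\eta=\zeta\tau_0 .$$
Let $Z$ be the path $1,\dots,3\ell$, with $1,\dots,\ell$ red and the other nodes blue. In $w$, every edge has weight $1/2$. In $w'$, the edges $\{z,z+1\}$ with $z\ge2\ell$ have weight $(1-\eta)/2$ instead.

The transition matrices differ only in row $2\ell$, and the discrepancy is $\eta/(2-\eta)\le\eta$. For $j\le\ell-2$, the nodes $2\ell\pm1$ have no red node within distance $j$, so they have the same depth-$j$ state. By induction on $j$, the pair is $(\ell-1)$-matched.

The red share of $w$ is $(2\ell-1)/(6\ell-2)\ge1/4$. Passing to $w'$ preserves the red volume and multiplies the total volume by at most $1-\eta/3$. The red shares therefore differ by at least
$$\frac\eta{12}=\frac{(36n)^{-n}}{144\,n}\ge(6000\,n)^{-n}.$$

Apply Lemma 4.11 with $\tau=\tau_0,\dots,\tau_{n-1}$ in turn, which is possible because $3\tau_i=\zeta\tau_{i+1}$. The resulting pair, again denoted $(w,w')$ on $Z$, is $(\ell+n-1)$-matched and has the same two red shares. Its entries are at most $\frac12\exp(2/3)<1$. Its degrees are at least
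$$\frac{(1-\zeta)^{n+1}}{6\ell}\ge\frac1{12\ell}\ge\alpha.$$

To obtain simple graphs, order $Z$ and choose an integer $h$ such that all nonzero entries of $hw$ and $hw'$ are integers of size at least $2$. On $Z\times(\mathbb Z/h\mathbb Z)$, for $z<y$, join $(z,i)$ to $(y,i+1),\dots,(y,i+hw(z,y))$. Build a second graph from $w'$ in the same way. Each nonempty bipartite piece is regular and connected. The two graphs are therefore connected, and they have the same states, normalized degrees and edge statistics as the step kernels. □

**Approximation by mean-aggregation MPNNs.** For $\kappa>0$, let $K_\kappa$ consist of the $(W,f)\in\mathrm{WL}^d_{r,\alpha}$ such that $e(A,A^c)\ge\kappa\,\lambda(A)\lambda(A^c)$ for every measurable $A$.

**Theorem 4.12.** *For every edge statistic $\Phi$ and all $\varepsilon,\kappa>0$, some mean-MPNN of depth $L^*(\alpha,\varepsilon)$ approximates $\Phi$ within $\varepsilon$ on $K_\kappa$. In particular, the depth does not depend on $\kappa$.*

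*Proof.* The conditions defining $K_\kappa$ are preserved by relabelings and by limits in cut norm and $L^1$. Thus $K_\kappa$ is compact in the cut distance.

Suppose that $W_i\to W$ in cut norm and that uniformly bounded functions $h_i$ converge to $h$ in $L^1$. Then $\int W_i(\cdot,y)h_i(y)\,dy\to\int W(\cdot,y)h(y)\,dy$ in $L^1$. This includes convergence of the degrees, which are at least $\alpha$. By induction over layers, every mean-MPNN is continuous on $K_\kappa$. The statistic $\Phi$ is also continuous, since $\xi$ is a uniform limit of finite sums of products of functions of one variable.

The set $S=\{(a,b)\in K_\kappa^2:|\Phi(a)-\Phi(b)|\ge\varepsilon\}$ is therefore compact. By the definition of $L^*$ and separation, each pair in $S$ is distinguished by a network of depth $L^*$. Run finitely many such networks in parallel. This gives a network $F$ and a constant $c>0$ with $\|F(a)-F(b)\|\ge c$ on $S$.

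Define the Lipschitz function
$$\Psi(v)=\min_{b\in K_\kappa}\big(\Phi(b)+\|v-F(b)\|/c\big).$$
Taking $b=a$ shows that $\Psi(F(a))\le\Phi(a)$. At $v=F(a)$, the expression being minimized is at least $1$ when $(a,b)\in S$, and exceeds $\Phi(a)-\varepsilon$ otherwise. Hence $\Psi\circ F$ is the required network. □

Every connected graph with $N\ge2$ nodes and degree floor $\alpha$ lies in $K_{N^{-2}}$. To see this, let $a_i$ be the fraction of the $i$th interval covered by $A$, and mark node $i$ independently with probability $a_i$. Let $p$ be the probability that the marking is not constant. The expected number of cut edges is $N^2e(A,A^c)$, and it is at least $p$ by connectivity. Also $a_i(1-a_j)\le p$ for all $i,j$, including $i=j$, so $\lambda(A)\lambda(A^c)\le p$.

Consequently, for every $N$, one network of depth $L^*(\alpha,\varepsilon)$ serves all such graphs with at most $N$ nodes. Conversely, for $\alpha\le1/12$ and large $N$, Theorem 4.2 shows that any network approximating the red share on these graphs with error below $\varepsilon/2$ obeys the lower bound on depth in Corollary 4.3.

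If $\alpha>1/2$, then $e(A,A^c)\ge(\alpha-\frac12)\lambda(A)$ whenever $\lambda(A)\le1/2$. In this range, a single network works on all of $\mathrm{WL}^d_{r,\alpha}$.

If $\alpha<1/2$, the network must depend on $\kappa$. Color half of $[0,1]$ red and half blue. Give weight $1$ to the red block, weight $s$ to the cross blocks, and weight either $1$ or $2\alpha$ to the blue block. At $s=0$, the two graphon-signals have the same mean-DIDMs at every depth, but their red shares are $1/2$ and $1/(1+2\alpha)$. By continuity in $s$, every network has worst-case error at least half this gap over the connected examples with $s>0$.

**Discussion and limitations.** On connected undirected inputs, normalization removes the overall scale of the degrees and their variation within a state, while the average degree of each state can be recovered. Each hypothesis is needed. Without symmetry, the rows of a kernel can be rescaled independently without changing any state. Without connectivity, the components can be rescaled. Without a degree floor, Theorem 4.2 with $n=1$ and $\alpha\to0$ leaves a fixed error at every depth.

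The upper and lower error bounds differ by a factor $(C\log^2n)^n$, which does not affect the leading term of the recovery depth. We do not know whether a logarithmic factor is necessary, and we have not optimized the constant multiplying $1/\alpha$. Theorem 4.12 controls depth only: its compactness argument gives no bound on widths or Lipschitz constants. How these must grow as $\kappa\to0$ remains open.

## References

1. L. Lemma and F. Detective. *Mean aggregation meets balanced optimal transport: compact, separating metrics for attributed graph neural networks.* Manuscript, January 2026.
2. J. Grebík and I. Rocha. *Fractional isomorphism of graphons.* Combinatorica 42, 2022.
3. J. Böker, R. Levie, N. Huang, S. Villar and C. Morris. *Fine-grained expressivity of graph neural networks.* NeurIPS, 2023.
4. L. Rauchwerger, S. Jegelka and R. Levie. *Generalization, expressivity, and universality of graph neural networks on attributed graphs.* arXiv:2411.05464.
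5. S. Chen, S. Lim, F. Mémoli, Z. Wan and Y. Wang. *Weisfeiler-Lehman meets Gromov-Wasserstein.* ICML, 2022.
6. K. Xu, W. Hu, J. Leskovec and S. Jegelka. *How powerful are graph neural networks?* ICLR, 2019.
7. E. Rosenbluth, J. Toenshoff and M. Grohe. *Some might say all you need is sum.* arXiv:2302.11603.
8. M. Schönherr and C. Lutz. *Logical characterizations of GNNs with mean aggregation.* arXiv:2507.18145.
9. M. Sälzer, P. Bergsträßer and A. W. Lin. *The polynomial counting capabilities of message passing neural networks.* arXiv:2605.10393.
10. M. J. Salganik and D. D. Heckathorn. *Sampling and estimation in hidden populations using respondent-driven sampling.* Sociological Methodology 34, 2004.
11. D. Samet. *Iterated expectations and common priors.* Games and Economic Behavior 24, 1998.
12. Y. Liu, D. Guo, T. Zheng, S. M. Yiu, L. Ning and J. Wu. *Nodes that share their early random-walk return probabilities.* arXiv:2604.17324.
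13. R. Winther. *Some superlinear convergence results for the conjugate gradient method.* SIAM Journal on Numerical Analysis 17, 1980.
14. P. Erdős, J. Pach, R. Pollack and Z. Tuza. *Radius, diameter, and minimum degree.* Journal of Combinatorial Theory, Series B 47, 1989.
15. L. Rauchwerger and R. Levie. *A note on graphon-signal analysis of graph neural networks.* arXiv:2508.18564. This extends R. Levie, *A graphon-signal analysis of graph neural networks*, arXiv:2305.15987, to vector-valued signals.
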